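\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate,cite,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\U}{\mathbf{U}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the Frequency Theorem for stable discrete time
systems with multiplicative noise and non-random controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Frequency Theorem of
Nalitolela and Dokuchaev. The theorem concerns a mean-square stable
discrete-time linear system with state-multiplicative white noise and a
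possibly indefinite quadratic cost, minimized over non-random square
summable controls. It says that a frequency inequality is necessary for
an optimal control to exist, and that the strict inequality gives a unique
optimal control. By summing the recursion for the covariance of the state,
we show that the cost equals a deterministic cost plus an explicit
constant. Necessity then follows by substituting a geometric sequence for
the control. Existence and uniqueness follow from Parseval's identity and
completion of a square.
\end{abstract}

\section{Introduction}\label{intro}
The Kalman--Yakubovich Lemma relates quadratic forms on the trajectories of
a linear system to inequalities for its transfer function. It goes back to
Yakubovich \cite{Y62} and, in discrete time, to Szeg\H{o} and Kalman
\cite{SK63}. Hilbert space versions with applications to optimal control
are in \cite{Y74,Y75}, and stochastic developments are surveyed in
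\cite{PU06}.

Dokuchaev \cite{D84} found a frequency criterion for the existence of an
optimal non-random control for a stable It\^o equation with
state-dependent noise. Nalitolela and Dokuchaev \cite{ND11} obtained the
discrete-time theorem considered here. Their proof, the only one known to
us, begins by estimating second moments and taking the $Z$-transform of the
random state. It then identifies a pair of Lyapunov equations with a
contour integral equation, and compares the frequency expansions of a
stochastic and a deterministic functional. It ends by applying the
deterministic Frequency Theorem of \cite{Y74,Y75}.

We replace the comparison in the frequency domain by one observation. The
covariance of the state obeys a stable linear recursion, and the Lyapunov
equations are adjoint to the sum of that recursion over time. This gives
both the convergence of the cost and its reduction to a deterministic cost,
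with no transform of a random process and no integral equation. The
deterministic part is then proved directly, so no form of the
Kalman--Yakubovich Lemma and no Riccati equation is used.

Our contribution is the shorter proof; its ingredients are known. The
auxiliary deterministic problem, and the use of a moment equation to prove
summability, come from \cite{D84,ND11}. Separating the state from its mean
is standard in mean-field control \cite{Yong11,ELN13}. The closest use of
this idea is by Hu and Tang \cite[Section 4.2]{HT19}. For non-random
controls in continuous time, with a finite horizon and nonnegative weights,
they reach the analogous modified state weight through forward-backward
stochastic equations and Riccati equations. Testing by exponentials and
using Parseval's identity are classical ways to pass between the time and
frequency domains; see, for example, \cite[Section 3]{DJ20} and
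\cite[Section 2.1.1]{M10}. Our damped exponentials are the reproducing
kernels commonly used to recover the symbol of a Toeplitz operator.

\section{Problem Statement}\label{problem}
Let $(\Omega,\mathscr{F},\mathbf{P})$ be a probability space with a
filtration $(\mathscr{F}_t)_{t\ge0}$. The problem of \cite{ND11} is to
minimize
\begin{equation}\label{cost}
\Phi(u)=\sum_{t=0}^{\infty}\E\bigl[x_t^{\top}Gx_t+2x_t^{\top}\gamma u_t
+u_t^{\top}\Gamma u_t\bigr]
\end{equation}
over the Hilbert space of non-random sequences
\begin{equation}\label{controls}
\U=\Bigl\{u=(u_t)_{t\ge0}:\ u_t\in\mathbb{R}^m,\ \
\sum_{t=0}^{\infty}|u_t|^2<\infty\Bigr\},
\end{equation}
where the state $x_t\in\mathbb{R}^n$ is given by
\begin{equation}\label{system}
x_{t+1}=Ax_t+bu_t+Cx_t\xi_{t+1},\qquad x_0=a.
\end{equation}
The matrices are real and constant. The weights $G$ and $\Gamma$ are
symmetric, with no restriction on sign. The vector $a$ is
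$\mathscr{F}_0$-measurable and $\E|a|^2<\infty$. The scalar adapted
sequence $\xi_t$ is a white noise, in the sense that underlies the moment
equations of \cite{ND11}:
\begin{equation}\label{noise}
\E[\xi_{t+1}\mid\mathscr{F}_t]=0,\qquad
\E[\xi_{t+1}^2\mid\mathscr{F}_t]=1.
\end{equation}
By induction, each $x_t$ is square integrable. We write $|\cdot|$ for the
Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $\ell^p$ norm of a
sequence, and $\rho$ for the spectral radius.

As in \cite{ND11}, we assume that $\rho(A)<1$ and that the system is
mean-square stable: if $u=0$, then $\E|x_t|^2\to0$ for every initial vector.
We use the latter assumption in the form
\begin{equation}\label{stable}
\rho(L)<1,\qquad\text{where}\quad L(X)=AXA^{\top}+CXC^{\top},\quad
X\in\mathbb{R}^{n\times n}.
\end{equation}
Indeed, uncontrolled solutions $x,x'$ starting at basis vectors $e_i,e_j$
satisfy $L^t(e_ie_j^{\top})=\E x_t(x_t')^{\top}$, which tends to zero by
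the Cauchy--Schwarz inequality.

\section{Main Results}\label{results}
\begin{condition}\label{cond}
The $n\times n$ matrices $H$ and $\Theta$ solve the Lyapunov equations
\begin{equation}\label{lyap}
H-A^{\top}HA=\Theta,\qquad \Theta=G+C^{\top}HC.
\end{equation}
\end{condition}
\noindent Lemma \ref{solvable} below shows that this condition determines
$H$ and $\Theta$. For $x\in\mathbb{C}^n$ and $w\in\mathbb{C}^m$, put
\[
\F(x,w)=x^*\Theta x+2\Re x^*\gamma w+w^*\Gamma w.
\]
Also put $g(z)=(zI-A)^{-1}$ and $\zeta=\{z\in\mathbb{C}:|z|=1\}$.

\begin{theorem}[Nalitolela and Dokuchaev \cite{ND11}]\label{main}
Let the assumptions of Section \ref{problem} hold.
\begin{enumerate}[i)]
\item If $\Phi$ is bounded below on $\U$, in particular if an optimal
control exists, then
\begin{equation}\label{weak}
\F(g(z)bw,w)\ge0\qquad(z\in\zeta,\ w\in\mathbb{C}^m).
\end{equation}
\item If, for some $\delta>0$,
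\begin{equation}\label{strict}
\F(g(z)bw,w)\ge\delta|w|^2\qquad(z\in\zeta,\ w\in\mathbb{C}^m),
\end{equation}
then there is exactly one optimal control $u^o\in\U$.
\end{enumerate}
\end{theorem}
This statement contains Theorem 3.1 of \cite{ND11}, together with the
existence assertion made in its proof. The fourth moment of $a$, assumed
finite there, is not needed.

\subsection{Proof of Theorem \ref{main}}
\begin{lemma}\label{solvable}
Exactly one pair $H,\Theta$ satisfies Condition \ref{cond}, and both
matrices are real and symmetric.
\end{lemma}
\begin{proof}
The adjoint of $L$ for the inner product $\tr(X^{\top}Y)$ is
$L^*(X)=A^{\top}XA+C^{\top}XC$. Eliminating $\Theta$ from \eqref{lyap}
leaves
\begin{equation}\label{adjoint}
H-L^*(H)=G.
\end{equation}
This equation has exactly one solution, because $\rho(L^*)=\rho(L)<1$.
Since $\overline{H}$ and $H^{\top}$ also solve it, $H$ is real and
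symmetric, and so is $\Theta$.
\end{proof}

The mean $y_t=\E x_t$ satisfies
\begin{equation}\label{mean}
y_{t+1}=Ay_t+bu_t,\qquad y_0=\E a.
\end{equation}
The deterministic problem is to minimize
$\Phi_1(u)=\sum_{t\ge0}\F(y_t,u_t)$ over $\U$, subject to \eqref{mean}.

We need one standard estimate. Suppose that $s_{t+1}=Ms_t+f_t$ in a
finite-dimensional space, with $\rho(M)<1$. Then $s$ is the convolution of
the summable sequence $(M^t)$ with $(s_0,f_0,f_1,\dots)$, so the triangle
inequality gives
\begin{equation}\label{conv}
\|s\|_p\le c_M\bigl(|s_0|+\|f\|_p\bigr),\qquad p=1,2.
\end{equation}

\begin{theorem}\label{reduction}
Under the assumptions of Section \ref{problem}, the series defining
$\Phi(u)$ and $\Phi_1(u)$ converge absolutely for every $u\in\U$, and
\begin{equation}\label{identity}
\Phi(u)=\Phi_1(u)+\tr(H\Cov a).
\end{equation}
In particular, the two problems have the same optimal controls.
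\end{theorem}
\begin{proof}
Let $D_t=\Cov x_t$, so that $\E x_tx_t^{\top}=D_t+y_ty_t^{\top}$. By
\eqref{noise}, the two terms on the right of
$x_{t+1}-y_{t+1}=A(x_t-y_t)+Cx_t\xi_{t+1}$ are uncorrelated, and the second
has covariance $C(D_t+y_ty_t^{\top})C^{\top}$. Hence
\begin{equation}\label{cov}
D_{t+1}=L(D_t)+Cy_ty_t^{\top}C^{\top}.
\end{equation}
Applying \eqref{conv} to \eqref{mean} and then to \eqref{cov}, we get
$(y_t)\in\ell^2$ and $(D_t)\in\ell^1$. Thus both series converge absolutely
and, with $S=\sum_{t\ge0}D_t$,
\begin{equation}\label{split}
\Phi(u)=\tr(GS)+\sum_{t\ge0}\bigl[y_t^{\top}Gy_t+2y_t^{\top}\gamma u_t
+u_t^{\top}\Gamma u_t\bigr].
\end{equation}
Summing \eqref{cov} over $t$ gives
$S-L(S)=D_0+\sum_{t\ge0}Cy_ty_t^{\top}C^{\top}$. Therefore, by
\eqref{adjoint},
\[
\tr(GS)=\tr\bigl(H(S-L(S))\bigr)
=\tr(HD_0)+\sum_{t\ge0}y_t^{\top}C^{\top}HCy_t.
\]
Substituting this in \eqref{split} and using $G+C^{\top}HC=\Theta$ proves
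\eqref{identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a square summable sequence $v$ in $\mathbb{C}^m$, let
\[
Q(v)=\sum_{t\ge0}\F(\eta_t,v_t),\qquad\text{where}\quad
\eta_{t+1}=A\eta_t+bv_t,\quad\eta_0=0.
\]
For $v=u\in\U$ we have $y_t=\eta_t+A^t\E a$. So \eqref{identity} gives
\begin{equation}\label{quadratic}
\Phi(u)=Q(u)+\Lambda(u)+\Phi(0)
\end{equation}
with $\Lambda$ linear. The quadratic form $Q$ and the functional $\Lambda$
are bounded, by \eqref{conv}.

\smallskip
i) If $v\in\U$ and $Q(v)<0$, then $\Phi(kv)\to-\infty$ as $k\to\infty$.
Hence $Q\ge0$ on $\U$. All the matrices are real, so
$Q(v+iv')=Q(v)+Q(v')$ for $v,v'\in\U$, and $Q\ge0$ on complex sequences
too.

Fix $z\in\zeta$ and $w\in\mathbb{C}^m$. For $\rho(A)<r<1$, take
$v_t=(rz)^tw$ and put $q=g(rz)bw$. Since $Aq+bw=rzq$, the corresponding
state is
\[
\eta_t=(rz)^tq-A^tq.
\]
The vector $q$ stays bounded as $r\to1$, so
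$\F(\eta_t,v_t)=r^{2t}\F(q,w)+O(|A^t|)$, uniformly in $t$ and in $r$ near
$1$. As $\sum_t|A^t|<\infty$, summation gives
\[
0\le(1-r^2)\,Q(v)=\F(g(rz)bw,w)+O(1-r^2).
\]
Letting $r\to1$ proves \eqref{weak}.

\smallskip
ii) For $v\in\U$, let $\hat v(z)=\sum_{t\ge0}v_tz^{-t}$ in $L^2(\zeta)$,
and define $\hat\eta$ likewise. The recursion for $\eta$ gives
$\hat\eta(z)=g(z)b\hat v(z)$. By Parseval's identity and \eqref{strict},
\[
Q(v)=\int_{\zeta}\F\bigl(g(z)b\hat v(z),\hat v(z)\bigr)\frac{|dz|}{2\pi}
\ge\delta\|v\|_2^2.
\]
Thus $\sqrt{Q}$ is an equivalent Hilbert norm on $\U$. Denote its inner
product by $\langle\cdot,\cdot\rangle_Q$. The Riesz representation theorem
gives $u^o\in\U$ with $\Lambda(u)=-2\langle u^o,u\rangle_Q$ for all
$u\in\U$, and \eqref{quadratic} becomes
\[
\Phi(u)=\Phi(u^o)+Q(u-u^o)\ge\Phi(u^o)+\delta\|u-u^o\|_2^2.
\]
Hence $u^o$ is the unique optimal control.
\end{proof}

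\begin{remark}
Controls are explicitly non-random in \cite{D84}, and they are treated as
non-random in the moment equations of \cite{ND11}. Part ii) would be false
for adapted controls. Take $n=m=2$ and
\[
a=0,\quad A=0,\quad b=e_1e_1^{\top},\quad C=e_2e_1^{\top},\quad
G=\Gamma=-\gamma=e_2e_2^{\top}.
\]
Then $L^2=0$, $H=\Theta=I$ and $\F(g(z)bw,w)=|w|^2$ on $\zeta$, so
\eqref{strict} holds. In coordinates, the cost is
$\sum_t\E(x_t^{(2)}-u_t^{(2)})^2$. Every non-random $u^{(1)}\in\ell^2$,
combined with the feedback $u_t^{(2)}=x_t^{(2)}$, gives an adapted control
with $\sum_t\E|u_t|^2<\infty$ and cost zero. All these controls are optimal
in the adapted class.
\end{remark}

\subsection{Numerical Algorithm}\label{numerics}
To test \eqref{weak} or \eqref{strict}, one first needs $\Theta$. Equation
\eqref{adjoint} is a linear system in $n^2$ unknowns, half as many as in
the program of \cite{ND11}. It translates into Matlab as follows.
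\begin{verbatim}
function [Theta, H] = weights(G, A, C)
% G, A, C are real n-by-n matrices, and G is symmetric.
n = size(A,1);
K = kron(A',A') + kron(C',C');      % matrix of the adjoint of L
if max(abs(eig(K))) >= 1
  error('Mean-square stability fails.');
end
H = reshape((eye(n^2) - K) \ G(:), n, n);
Theta = G + C'*H*C;
\end{verbatim}

\begin{thebibliography}{10}

\bibitem{DJ20}
T.~Damm and B.~Jacob.
\newblock On coercivity and the frequency domain condition in indefinite
LQ-control.
\newblock arXiv:2010.07401, 2020.

\bibitem{D84}
N.~G. Dokuchaev.
\newblock A frequency criterion for the existence of an optimal control for
It\^o equations.
\newblock {\em Vestnik Leningrad Univ. Math.}, 16:41--47, 1984.
\newblock arXiv:1101.0266.

\bibitem{ELN13}
R.~J. Elliott, X.~Li, and Y.-H. Ni.
\newblock Discrete time mean-field stochastic linear-quadratic optimal
control problems.
\newblock {\em Automatica}, 49, 2013.
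\newblock arXiv:1302.6416.

\bibitem{HT19}
Y.~Hu and S.~Tang.
\newblock Mixed deterministic and random optimal control of linear
stochastic systems with quadratic costs.
\newblock {\em Probability, Uncertainty and Quantitative Risk}, 4, 2019.
\newblock Section numbers refer to arXiv:1708.06547.

\bibitem{M10}
A.~Megretski.
\newblock KYP Lemma for non-strict inequalities and the associated minimax
theorem.
\newblock arXiv:1008.2552, 2010.

\bibitem{ND11}
P.~S. Nalitolela and N.~Dokuchaev.
\newblock Frequency Theorem for discrete time stochastic system with
multiplicative noise.
\newblock arXiv:1106.3759, 2011.

\bibitem{PU06}
P.~V. Pakshin and V.~A. Ugrinovskii.
\newblock Stochastic problems of absolute stability.
\newblock {\em Automation and Remote Control}, 67(11):1811--1846, 2006.

\bibitem{SK63}
G.~Szeg\H{o} and R.~E. Kalman.
\newblock Sur la stabilit\'e absolue d'un syst\`eme d'\'equations aux
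diff\'erences finies.
\newblock {\em C. R. Acad. Sci. Paris}, 257:388--390, 1963.

\bibitem{Y62}
V.~A. Yakubovich.
\newblock The solution of certain matrix inequalities encountered in
automatic control theory.
\newblock {\em Dokl. Akad. Nauk SSSR}, 143(6):1304--1307, 1962.

\bibitem{Y74}
V.~A. Yakubovich.
\newblock A frequency theorem for the case in which the state and control
spaces are Hilbert spaces, with an application to some problems in the
synthesis of optimal controls, I.
\newblock {\em Sibirsk. Mat. Zh.}, 15(3):639--668, 1974.

\bibitem{Y75}
V.~A. Yakubovich.
\newblock A frequency theorem for the case in which the state and control
spaces are Hilbert spaces, with an application to some problems in the
synthesis of optimal controls, II.
\newblock {\em Sibirsk. Mat. Zh.}, 16(5):1081--1102, 1975.

\bibitem{Yong11}
J.~Yong.
\newblock A linear-quadratic optimal control problem for mean-field
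stochastic differential equations.
\newblock arXiv:1110.1564, 2011.

\end{thebibliography}
\end{document}
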